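# The Regret–Overshoot Frontier of Online Bandit Nonlinear Control with Slow Transients, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In online bandit nonlinear control, a learner switches among $N$ controllers, at most $K$ of which are not stabilizing, and each switch may start a transient that decays at a rate $\beta$. Kim and Lavaei showed that sublinear regret is compatible with a time-averaged state norm that asymptotically meets the bound of a stabilizing controller. We determine how fast this bound can be met for a prescribed regret. We assume an oblivious adversary and known $\beta$, $K$ and horizon $T$. We also relax their notion of incremental stability, which turns out to imply exponential stability.

For every convex $\beta$ with $\beta(t+1)\ge\beta(t)/2$, we prove a lower bound on the cumulative overshoot, using systems of dimension $N+2$, and give an algorithm that matches it. The match is up to a constant factor in regret, logarithmic factors in overshoot, and an additive term exponential in the number of destabilizing controllers. It covers regret levels separated by polylogarithmic factors from both the minimax regret and $T$. When every controller is stabilizing, the frontier is attained by exploring on a random Cantor set. One non-stabilizing controller can change the exponent: for $\beta(t)=(1+t)^{-1/2}$, fixed $N$ and regret of order $T^{4/5}$, the optimal overshoot is $\tilde\Theta(T^{3/5})$ if $K=0$ and $\tilde\Theta(T^{7/10})$ if $K=1$.

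## 1 Introduction

A bandit algorithm can select controllers for an unknown system by treating each controller as an arm and holding it for a batch of time steps (Li et al., 2023). Each change of arm disturbs the state, so learning is paid for in both regret and stability.

Kim and Lavaei (2024) study both prices. Their algorithm DBAR has sublinear regret and satisfies a bound of the form

$$\sum_{t}\|x_t\|\le \gamma w_{\max}T+O\Big(\sum_b H(\tau_b)\Big),\qquad H(\tau)=\sum_{t<\tau}\beta(t),\tag{1}$$

apart from a term caused by destabilizing controllers. Here $\gamma w_{\max}$ is the ultimate bound of a stabilizing controller and $\tau_b$ is the length of batch $b$. Growing batches make the last term $o(T)$, which is their asymptotic stability guarantee. We call the cumulative excess over $\gamma w_{\max}$ the *overshoot*, and ask how small any algorithm can make it when the regret must be of order $\epsilon T$.

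**Motivation and contribution.** If $\beta$ is summable, each switch costs a bounded amount, and the question reduces to counting switches. Kim and Lavaei are motivated by slower behavior, such as gradient descent near a flat minimum. Then the *placement* of the switches matters, because switches that are close together share one long tail. Their incremental stability condition in fact excludes such behavior (Proposition 2.4), so we relax it. In the relaxed model, with the restrictions given in the abstract, we find the following.

- If a constant fraction of the pool may be non-stabilizing, (1) with equal batches is optimal up to logarithms.
- If all controllers are stabilizing, (1) can be improved by a power of $T$. For $\beta(t)=(1+t)^{-a}$, the frontier changes form at $a=1/2$.
- For $K\ge1$, the cost of the long tails is governed by $K$ rather than $N$.

**Table 1:** Overshoot at regret of order $\epsilon T$, for $\beta(t)=(1+t)^{-a}$, $0<a<1$, and $\epsilon$ as in Corollary 4.4. Logarithms and the additive term from destabilizing controllers are hidden.

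| Result | Setting | Overshoot |
|---|---|---|
| Bound (1) at $N/\epsilon^2$ equal batches | any $K$ | $N^a\epsilon^{-2a}T^{1-a}$ |
| Our upper and lower bounds | $K\ge1$ | $N\epsilon^{-1-1/a}+K^a\epsilon^{-2a}T^{1-a}$ |
| Our upper and lower bounds | $K=0,\ a\ge1/2$ | $N\epsilon^{-1-1/a}+\epsilon^{1-3a}T^{1-a}$ |
| Our upper and lower bounds | $K=0,\ a\le1/2$ | $N\epsilon^{-1-1/a}+\epsilon^{-a}T^{1-a}$ |

**Algorithm Design.** Our algorithm, CBAR (**C**antor **B**atch length and **A**mplified learning **R**ate), rests on three ideas.

1. It learns only from short batches, called probes, which are clustered in time. When $K=0$, the clusters follow a random Cantor construction of dimension $1/2$.
2. Clustering biases the weights toward the part of the horizon that was just probed. We cancel this bias by amplifying recent weight updates near each cluster.
3. A non-stabilizing controller may look good in probes and perform badly in long batches. When $K\ge1$, a statistical audit removes such controllers.

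**Related works.** *Online switching control* with falsification of destabilizing controllers was analyzed by Li et al. (2023) under exponential stability. Kim and Lavaei (2024) is the closest work, and our references to it concern the arXiv version. Nakamura et al. (2026) obtain square-root regret with full information and exponentially stabilizing controllers. To our knowledge, the trade-off between regret and overshoot under slow transients has not been determined before.

*Bandits with switching costs* are classically handled by mini-batching (Arora et al., 2012). Dekel et al. (2014) introduced the multi-scale random walk and the information argument on which our lower bounds build. Altschuler and Talwar (2018) study switching budgets, and Gan (2026) determines the logarithmic factor in the minimax regret. In these works, the price of a switch does not depend on its distance from the others. Gan's detours, which offset temporal correlations by modifying the play, are close in spirit to our amplification.

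*Randomized exploration and debiasing* supply our other tools. The weights follow Exp3 (Auer et al., 2002). Randomly placed exploration intervals appear, for example, in Cesa-Bianchi et al. (2013). Our amplification is a randomized telescoping sum of the kind used by Rhee and Glynn (2015), with the added requirement that it remain a probability vector.

**Outline.** Section 2 sets up the problem, Section 3 describes CBAR, and Section 4 states the results. Section 5 works out two examples, and Section 6 concludes. The appendices contain the full proofs.

**Notation.** We write $L=\log_2T$, $z_+=\max\{z,0\}$, $[z]_0^a$ for $z$ clipped to $[0,a]$, and $\lceil z\rceil_2$ for the least power of two that is at least $z$. Norms are Euclidean unless marked. Asymptotic notation hides dependence on $\beta$ and the constants $C_0,\kappa,\gamma,w_{\max}$ of Section 2. A tilde also hides powers of $L$.

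## 2 Problem Formulation

Consider $x_{t+1}=f(x_t,u_t,w_t)$ for $t=0,\dots,T-1$, with $T\ge2$ and $\|w_t\|\le w_{\max}$. At time $t$, the learner sees $x_t$, selects $i_t$ from a pool of $N\ge2$ controllers, applies $u_t=\pi_{i_t}(x_t)$, and sees the number $c_t(x_t,u_t)$. The dynamic, disturbances and costs are unknown and fixed in advance. The dimensions are unrestricted.

**Assumption 2.1 (Regularity).** The maps $f$ and $\pi_i$ are $C_0$-Lipschitz. For every $r>0$, each $c_t$ is $C_0(1+r)$-Lipschitz on $\{\|x\|+\|u\|\le r\}$. The quantities $\|x_0\|$, $\|f(0,0,0)\|$, $\|\pi_i(0)\|$ and $|c_t(0,0)|$ are at most $C_0$.

Fix $\kappa\ge1$, $\gamma>0$, and a positive non-increasing sequence $\beta$ with $\beta(0)=1$ and $\beta(t)\to0$. We call $\beta$ *regular* if it is convex and $\beta(t+1)\ge\beta(t)/2$. Only the lower bound needs this property.

**Definition 2.2 (Input-to-state stable controller).** A controller is ISS if, for all initial states and admissible disturbances, its closed loop satisfies
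$$\|x_t\|\le\kappa\beta(t)\|x_0\|+\gamma w_{\max}.$$

**Definition 2.3 (Incrementally stable controller).** A controller is incrementally stable if any two closed-loop trajectories with the same admissible disturbances satisfy
$$\|x_t-\tilde x_t\|\le\kappa\beta(t)\max\{1,\|x_0-\tilde x_0\|\}.$$

Kim and Lavaei take $\kappa=1$ and use $\|x_0-\tilde x_0\|$ in place of the maximum, so our class contains theirs. A semigroup argument familiar from linear systems (Khalil, 2002) shows why a relaxation is needed.

**Proposition 2.4.** Suppose that a controller satisfies both conditions of Kim and Lavaei, and let $\beta(t_0)\le1/2$. Then
$$\|x_t-\tilde x_t\|\le2^{1-t/t_0}\|x_0-\tilde x_0\|,\qquad \|x_t\|\le2^{1-t/t_0}\|x_0\|+\gamma w_{\max}.$$

*Proof.* The closed loop is time invariant, so the incremental bound can be restarted every $t_0$ steps. This gives the first inequality. For the second, take $\tilde x_0=0$, for which ISS gives $\|\tilde x_t\|\le\gamma w_{\max}$. ∎

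**Definition 2.5 (Controller pool).** The set $\mathcal S$ of *stabilizing* controllers consists of those satisfying Definitions 2.2 and 2.3. The set $\mathcal U$ of *destabilizing* controllers consists of those violating Definition 2.2. For $0\le K<N$, the class $\mathcal C(N,K)$ contains the instances that satisfy Assumption 2.1 and have at most $K$ controllers outside $\mathcal S$.

Thus $|\mathcal U|\le K$. The learner knows $T$, $K$, $\beta$ and the constants.

**Definition 2.6 (Regret and overshoot).** Let $(x_t^i,u_t^i)$ be the trajectory of controller $i$ from $x_0$. Then
$$\mathit{Regret}_T=\mathbb E\sum_{t<T}c_t(x_t,u_t)-\min_{i\in\mathcal S}\sum_{t<T}c_t(x_t^i,u_t^i),\qquad \mathit{Over}_T=\sum_{t=1}^T(\|x_t\|-\gamma w_{\max})_+.$$
We denote a minimizing controller by $i^*$.

Extend $H$ to $[0,\infty)$ by linear interpolation. It is concave, and $H(m)/m$ is non-increasing with limit zero. Let $\tau_\epsilon$ be the least positive integer with $H(\tau_\epsilon)\le\epsilon\tau_\epsilon$. The frontier will be

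$$\Phi_K(\epsilon)=\frac{N\tau_\epsilon}{\epsilon}+\begin{cases}\displaystyle\max_{1\le s\le1/\epsilon}\ \frac s\epsilon\,H\Big(\frac{\epsilon T}{s^2}\Big),&K=0,\\[3mm]\displaystyle\frac K{\epsilon^2}\,H\Big(\frac{\epsilon^2T}{K}\Big),&K\ge1.\end{cases}$$

## 3 Algorithm Description

The algorithm takes a target $\epsilon$ satisfying

$$0<\epsilon\le\min\{1/20,\,1/(2\kappa)\},\qquad T\ge64N\tau_\epsilon\epsilon^{-2}L^2.\tag{2}$$

Write $\bar T,\bar N,\bar K$ for $\lceil T\rceil_2,\lceil N\rceil_2,\lceil K\rceil_2$, and set
$$Q=\lceil1/\epsilon\rceil_2,\quad\Lambda=\lceil L\rceil_2,\quad\tau=\lceil\tau_\epsilon\rceil_2,\quad S=\bar NQ^2\Lambda^2,\quad\eta=\frac1{16\bar NQ\Lambda}.$$
The remaining parameters depend on $K$.

| | Top cells $B$ | Depth $d$ | Probes per window $n$ |
|---|---|---|---|
| $K=0$ | $Q\Lambda^2$ | $\log_2\min\{Q,\bar T/(S\tau)\}$ | $\bar NQ/2^d$ |
| $K\ge1$ | $\bar KQ^2\Lambda^2$ | $0$ | $\bar N/\bar K$ |

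**Batches.** For $0\le j\le d$, divide $[0,\bar T)$ into $B4^j$ equal *cells* of level $j$. All cells of level 0 are *active*. At the start of each active cell, make an independent random choice.

- At level $j<d$, pick one half of the cell uniformly. The two cells of level $j+1$ in that half become active. The other half is one *rest* batch.
- At level $d$, divide the cell into windows of length $n\tau$ and pick one uniformly. It is cut into $n$ *probe* batches of length $\tau$. The parts before and after it, if nonempty, are rest batches.

There are $Bn2^d=S$ probes in total.

**Falsification.** In each batch $b$, the algorithm requests a controller $I_b$. A supervisor, adapted from Li et al. (2023), applies it as long as it is unfalsified, and otherwise applies the unfalsified controller of least index. A *segment* is a maximal part of a batch during which one controller is applied. After each step $t$, the supervisor checks that
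$$\|x_{t+1}\|\le\kappa\beta(t+1-t')\|x_{t'}\|+\gamma w_{\max}\tag{3}$$
for every $t'\le t$ in the current segment. If the check fails, the applied controller is permanently falsified. This can happen only to controllers in $\mathcal U$.

Let $r=\max\{1,C_0,4\gamma w_{\max}\}$ and $\bar r=\kappa r+\gamma w_{\max}$. Assumption 2.1 gives a known bound $\bar c>0$ on $|c_t(x,\pi_i(x))|$ for $\|x\|\le\bar r$. The batch returns the gain
$$g_b=\frac1{|b|}\sum_{t\in b}\Big[\frac12-\frac{c_t(x_t,u_t)}{2\bar c}\Big]_0^1.$$

**Amplification.** Let $p$ be the normalized weight vector on the current pool $\mathcal P$. Write $p_J$ and $p_b$ for its values at the start of cell $J$ and batch $b$. If $J_0\supset\dots\supset J_k$ are the active cells containing $b$, set
$$q_b=p_{J_0}+\sum_{j=1}^k2^j(p_{J_j}-p_{J_{j-1}})+2^d\,\mathbf 1\{b\text{ is a probe}\}\,(p_b-p_{J_k}).\tag{4}$$
Lemma B.1 shows that $q_b$ is a probability vector.

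**Audit.** When $K\ge1$, define for each cell $J$
$$D_J(i)=\sum_{b\subset J:\,I_b=i}\Big(\frac{\mathbf 1\{b\text{ is a probe}\}}n-\frac{|b|}{|J|}\Big)g_b,\qquad Z_J(i)=\sum_{b\subset J:\,I_b=i}\Big(\frac{\mathbf 1\{b\text{ is a probe}\}}n+\frac{|b|}{|J|}\Big).$$
The first quantity compares the gain seen in probes with the gain actually delivered. The second measures how much $i$ was used. Below, $C_1$ is the constant of Lemma A.1 and $\theta=(2C_1+1)\Lambda/\epsilon$.

> **Algorithm 1: CBAR**
>
> Start with $\mathcal P=\{1,\dots,N\}$, unit weights and zero scores. For each batch $b$ in time order, until time $T$:
>
> 1. Draw $I_b$ from $\tilde q_b=(1-\epsilon)q_b+\epsilon\,\mathrm{Unif}(\mathcal P)$.
> 2. Run the supervisor and receive $g_b$.
> 3. If $b$ is a probe, multiply the weight of $I_b$ by $\exp(\eta g_b/\tilde q_b(I_b))$.
> 4. If $K\ge1$ and $b$ ends a cell $J$, add $D_J(i)-(C_1+10)\epsilon Z_J(i)$ to the score of each $i$. Remove from $\mathcal P$ all controllers with score above $\theta$, unless this would empty $\mathcal P$.

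## 4 Main Results

### 4.1 Stability

**Theorem 4.1 (Overshoot bound).** Under (2), on every instance in $\mathcal C(N,K)$ and every sample path, Algorithm 1 satisfies
$$\mathit{Over}_T\le O(L^3\Phi_K(\epsilon))+\exp(O(|\mathcal U|)).$$

*Proof sketch:* A batch of length $m$ contributes $O(H(m))$. The probes give the first term of $\Phi_K$, and the rest batches give the second. See Appendix A.

### 4.2 Regret

**Theorem 4.2 (Regret bound).** Under (2), on every instance in $\mathcal C(N,K)$, Algorithm 1 satisfies
$$\mathit{Regret}_T\le O(\epsilon T)+\exp(O(|\mathcal U|)).$$

*Proof sketch:* Exp3 controls the regret on the probes, and we must transfer this guarantee to the whole horizon. For $K\ge1$, the audit does so. For $K=0$, (4) telescopes in expectation, so the average play at time $t$ agrees, up to $O(\epsilon)$, with the average of $p$ conditioned on $t$ being probed.

The dimension $1/2$ makes this correction feasible. A cell of level $j$ is active with probability $2^{-j}$, so it needs amplification $2^j$. It also holds a fraction $2^{-j}$ of the probes in its top cell, so every amplified increment obeys the same bound. See Appendix B.

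### 4.3 Lower bound

**Theorem 4.3 (Lower bound).** Let $\beta$ be regular, let $(\kappa,\gamma,w_{\max})=(4,2,1)$, and let $C_0$ be at least a suitable absolute constant. There are absolute constants $c_0,c>0$ with the following property. Let $1/T\le\epsilon\le c_0/L^2$. Suppose that a possibly randomized algorithm has $\mathit{Regret}_T\le\epsilon T/100$ on every instance in $\mathcal C(N,K)$ with $\mathcal U=\emptyset$. Then:

1. $T\ge cN\tau_\epsilon\epsilon^{-2}L^{-3}$.
2. On one of these instances, of state dimension $N+2$,
$$\mathbb E\sum_{t=1}^T\|x_t\|\ \ge\ \gamma w_{\max}T+c\,\Phi_K(\epsilon)/L^3.$$

Part 1 shows that the horizon condition in (2) is necessary up to logarithms. Part 2 bounds the signed excess appearing in (1), and hence also $\mathbb E\,\mathit{Over}_T$.

*Proof sketch:* We use three families of instances. In the first, the best controller shows its advantage only after the transient has decayed. In the second, $K$ impostors imitate the best controller and deteriorate slowly. In the third, all controllers are stabilizing, and rare discrepancies between their costs force switches at a prescribed time scale. See Appendix C.

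**Corollary 4.4.** Take the constants of Theorem 4.3 and instances with $\mathcal U=\emptyset$.

1. Let $\beta(t)=(1+t)^{-a}$ with $0<a<1$. If (2) holds and $\epsilon\le c_0/L^2$, then $\Phi_K(\epsilon)$ has the order given in Table 1. For $N\le T$ and large $T$, the minimax regret is $\tilde\Theta\big(N^{a/(1+2a)}T^{(1+a)/(1+2a)}\big)$.
2. For fixed $N$ and regular $\beta$, regret $\tilde O(T^{2/3})$ is attainable if and only if $H(t)$ grows at most polylogarithmically.

*Proof.* For part 1, we have $\tau_\epsilon=\Theta(\epsilon^{-1/a})$, and $H(m)=\Theta(m^{1-a})$ for $m\ge1$. Since $\tau_\epsilon\ge1/\epsilon$, condition (2) makes all arguments of $H$ in $\Phi_K$ at least one. For $K=0$, the maximized expression has order $s^{2a-1}\epsilon^{-a}T^{1-a}$, so an endpoint gives the order of the maximum. The minimax rate follows from Theorem 4.2 and Theorem 4.3(1) by solving $T=N\epsilon^{-2-1/a}$. When (2) has no solution, the trivial upper bound $O(T)$ suffices.

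For part 2, polylogarithmic $H$ gives $\tau_\epsilon=\tilde O(1/\epsilon)$, and Theorem 4.2 applies. Conversely, suppose that regret $T^{2/3}L^k$ is attainable for all large $T$, and take $\epsilon=100T^{-1/3}L^k$. By Theorem 4.3(1), $\tau_\epsilon\le m:=\epsilon^2TL^3/c$. Hence $H(T^{1/3})\le H(m)\le\epsilon m=O(L^{3k+3})$. ∎

**Remark 4.5.** Kim and Lavaei obtain $\tilde O(T^{2/3})$ regret when $H(t)=O(\log t)$. Once slow transients are admitted, part 2 shows that this condition can be weakened only in the power of the logarithm.

## 5 Examples

*Example 1 (Quartic minimum).* Consider the closed loop $x_{t+1}=x_t-F'(x_t)$, where $F'(x)=x^3/4$ on $[-1,1]$ and $F'(x)=x/4$ elsewhere. Inside $[-1,1]$, the quantity $x_t^{-2}$ grows by $\Theta(1)$ per step. Trajectories therefore decay like $t^{-1/2}$, and Proposition 2.4 excludes this loop from the original definitions.

It satisfies ours with $\beta(t)=(1+t)^{-1/2}$ and suitable constants. Indeed, the map is non-expansive. Two trajectories either contract geometrically outside $[-1,1]$ until time $t/2$, or both come within $1+|x_0-\tilde x_0|$ of the origin by then.

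For this decay rate and fixed $N$, the minimax regret is $\tilde\Theta(T^{3/4})$. At regret $T^\rho$ with $3/4<\rho<1$, the optimal worst-case overshoot is
$$\tilde\Theta\big(T^{\max\{3-3\rho,\ 1-\rho/2\}}\big)\quad\text{if }K=0,\qquad\qquad\tilde\Theta\big(T^{3/2-\rho}\big)\quad\text{if }K\ge1.$$
The first is polynomially smaller throughout this range. At $\rho=4/5$, the exponents are $3/5$ and $7/10$.

*Example 2 (Summable transients).* If $H$ is bounded, then $\Phi_K(\epsilon)=\Theta(N/\epsilon^2)$ for every $K$. This recovers the known trade-off between regret and the number of switches (Dekel et al., 2014; Altschuler and Talwar, 2018).

## 6 Conclusion

We determined the trade-off between regret and overshoot for regular decay rates, up to logarithms and the additive cost of destabilizing controllers. Equal batches are optimal when much of the pool is unreliable, while clustered exploration can do polynomially better otherwise. Our lower bounds use nonconvex costs and a dimension that grows with $N$. The frontier for convex costs or fixed dimension, and its exact logarithmic factors, remain open.

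## Appendix A: Stability Proof

In Appendices A and B, we extend the instance to time $\bar T<2T$ with zero costs and disturbances. This preserves the regret and cannot decrease the overshoot. Write $U=|\mathcal U|$.

Condition (2) gives $S\tau\le T$. It follows that $d\ge0$, $d+1\le\Lambda$ and $\ln N\le\Lambda$. A cell of level $d$ has $M=\bar T/(S\tau2^d)$ windows, and $M$ is a positive integer. The parameter choices give
$$n2^d\le\bar NQ,\qquad\text{and either } M=1\text{ or }n\le\bar N.\tag{5}$$
Every batch has length at least $\tau$, so $\beta(|b|)\le H(|b|)/|b|\le\epsilon\le1/(2\kappa)$.

For $i\in\mathcal S$, let $G_t(i)=\frac12-c_t(x_t^i,u_t^i)/(2\bar c)\in[0,1]$, and let $G_b(i)$ be its average over $b$. For any $i$, let $g_b(i)$ be the gain that batch $b$ would return, given the actual past, if $i$ were requested. Call a batch *calm* if its initial state has norm at most $r$.

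**Lemma A.1 (Supervisor).** There is a constant $C_1$ such that, for every sequence of requests:

- (a) $\mathit{Over}_{\bar T}\le O\big(\sum_bH(|b|)+UH(\bar T/B)\big)+\exp(O(U))$.
- (b) $\sum_tc_t(x_t,u_t)\le\bar c\bar T-2\bar c\sum_b|b|g_b+\exp(O(U))$.
- (c) At most $C_1U$ batches are not calm. If $b$ is calm and $i\in\mathcal S$, then $|g_b(i)-G_b(i)|\le C_1\epsilon$.

*Proof.* Let $t_0$ be the least integer with $\kappa\beta(t_0)\le1/2$. Any $t_0$ or more consecutive steps of a segment that pass (3) take a norm $a$ to at most
$$a/2+r/4\le\max\{r,3a/4\}.\tag{6}$$
Call a segment *complete* if it is a whole batch and passes every check. At most $2U$ segments are incomplete. By (3) and one Lipschitz step, a segment starting at norm $a$ never exceeds $C\max\{a,r\}$, for a constant $C>1$. This includes its terminal state.

Consider the potential $\ln\max\{1,\|x\|/r\}$ at the starts of segments. It begins at zero and rises by at most $\ln C$ over an incomplete segment. Over a complete segment, it either falls by at least $\ln(4/3)$ or ends at zero. Hence only $O(U)$ segments start above norm $r$, and all states have norm at most $rC^{2U+1}$. By (6), each such segment ends or reaches norm at most $r$ within $O(U)$ steps.

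Call a step *exceptional* if its check fails, or if the norm has not yet been at most $r$ in its segment. There are $O(U^2)$ exceptional steps. Together they contribute $\exp(O(U))$ to the costs and the overshoot.

At any other step $t$, let $t'\le t$ be the first time in the segment with $\|x_{t'}\|\le r$. Then
$$\|x_t\|\le\bar r,\qquad\|x_{t+1}\|-\gamma w_{\max}\le\kappa r\beta(t+1-t').$$
The first inequality shows that the clipping in $g_b$ is inactive at this step, which proves (b). Summing the second proves (a), because falsifications create at most $U$ extra segments, each of length at most $\bar T/B$.

The count in (c) was shown above. If $i\in\mathcal S$ is requested in a calm batch, it is applied throughout, and both the actual state and $x_t^i$ have norm at most $\bar r$. By Definition 2.3, their distance after $k$ steps is $O(\beta(k))$. Assumption 2.1 then gives $|g_b(i)-G_b(i)|=O(H(|b|)/|b|)=O(\epsilon)$. ∎

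*Proof of Theorem 4.1.* There are $B2^j$ active cells of level $j$, and each creates at most two rest batches. Thus
$$\sum_bH(|b|)\le SH(\tau)+2\sum_{j=0}^dB2^jH\Big(\frac{\bar T}{B4^j}\Big).$$
The first term is at most $S\epsilon\tau=O(L^2N\tau_\epsilon/\epsilon)$.

If $K\ge1$, then $d=0$, $U\le B=O(L^2K/\epsilon^2)$ and $\bar T/B\le\epsilon^2T/K$.

If $K=0$, then $U=0$. For each $j\le d$, put $s=\min\{2^j,1/\epsilon\}$. We have $B2^j=O(L^2s/\epsilon)$ and $\bar T/(B4^j)\le\epsilon T/s^2$. Each of the $O(L)$ summands is therefore $O(L^2\Phi_0(\epsilon))$.

In both cases, Lemma A.1(a) gives the claim. ∎

## Appendix B: Regret Proof

By Lemma A.1(b), it suffices to prove
$$\sum_tG_t(i^*)-\mathbb E\sum_b|b|g_b\le O(\epsilon T)+\exp(O(U)).\tag{7}$$
If $U>L$, this follows from $T\le2^U$. We therefore assume $U\le L$. Vector inequalities below are coordinatewise.

**Lemma B.1 (Amplification is feasible).** Each $q_b$ is a probability vector on $\mathcal P$. For each probe $b$, we have $\tilde q_b\ge p_b/4$, and the vector $p^+$ after Step 3 satisfies
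$$p^+\ge(1-8\eta)p_b,\qquad p^+(i)\le p_b(i)+8\eta\,\mathbf 1\{I_b=i\}.\tag{8}$$

*Proof.* We first record an elementary implication. Suppose that $p\ge0$, $q\ge\lambda p$ and $p'\ge(1-\delta/A)p$, where $0\le\delta\le\lambda\le1\le A$. Then
$$q+A(p'-p)-(\lambda-\delta)p'\ \ge\ (A-\lambda+\delta)(p'-p)+\delta p\ \ge\ 0.\tag{9}$$

We now use induction over batches. All vectors in (4) come from one top cell, within which $\mathcal P$ is constant. At most $n2^{d-j}$ probes occur between the starts of the active cells $J_{j-1}$ and $J_j$. Put $\delta=1/(2\Lambda)$. By (8) for earlier probes and by (5),
$$p_{J_j}\ge(1-8\eta n2^{d-j})p_{J_{j-1}}\ge(1-\delta/2^j)p_{J_{j-1}}.$$
Likewise, $p_b\ge(1-\delta/2^d)p_{J_d}$ if $b$ is a probe.

Starting from $\lambda=1$, apply (9) to the successive terms of (4). There are at most $d+1\le\Lambda$ applications, so $\lambda$ stays at least $1/2$. Hence $q_b\ge0$, and $q_b\ge p_b/2$ for a probe. The coordinates of $q_b$ sum to one.

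For a probe, it follows that $\tilde q_b\ge p_b/4$. The exponent in Step 3 is at most $\eta N/\epsilon\le1$. Relative to the total weight, the chosen weight therefore increases by at most $2\eta p_b(I_b)/\tilde q_b(I_b)\le8\eta$. This gives (8). ∎

**Lemma B.2 (Amplification removes the bias).** Let $K=0$, and let $b(t)$ be the batch containing $t$. Then
$$\big\|\mathbb E\,q_{b(t)}-\mathbb E[p_{b(t)}\mid t\text{ is probed}]\big\|_1\le\epsilon.$$

*Proof.* Let $J_0\supset\dots\supset J_d$ be the cells containing $t$. Let $A_j$ indicate that $J_j$ is active, and let $A$ indicate that $t$ is probed. Then $\mathbb EA=1/(2^dM)$ and
$$q_{b(t)}=p_{J_0}+\sum_{j=1}^d2^jA_j(p_{J_j}-p_{J_{j-1}})+2^dA(p_{b(t)}-p_{J_d}).$$
The random choice in an active cell is independent of the weights at its start. Therefore
$$\mathbb E[2^jA_jp_{J_{j-1}}]=\mathbb E[2^{j-1}A_{j-1}p_{J_{j-1}}],\qquad\mathbb E[2^dA_dp_{J_d}]=\mathbb E[p_{J_d}\mid A=1].$$
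The sum telescopes in expectation, leaving
$$\mathbb E[p_{b(t)}\mid A=1]-\mathbb E\,q_{b(t)}=(1-1/M)\,\mathbb E[p_{b(t)}-p_{J_d}\mid A=1].$$
This vanishes if $M=1$. Otherwise $n\le\bar N$, and (8) bounds its $\ell_1$ norm by $16\eta n\le\epsilon$. ∎

**Lemma B.3 (Audit).** Let $K\ge1$. With probability at least $1-1/T$, the score of $i^*$ never exceeds $\theta$. Moreover,
$$\mathbb E\Big[\frac{\bar T}S\sum_{b\text{ probe}}g_b-\sum_b|b|g_b\Big]\le O(\epsilon T).$$

*Proof.* Note that $\sum_iZ_J(i)=2$. For $i\in\mathcal S$, define $D'_J(i)$ as $D_J(i)$ with $G_b(i)$ in place of $g_b$. Both quantities have absolute value at most $\min\{1,Z_J(i)\}$.

Write $\mathbb E_J$ for expectation given the history before $J$. Since $d=0$, the probability of requesting $i$ in $b\subset J$ is a number fixed before $J$, plus $(1-\epsilon)(p_b(i)-p_J(i))$ if $b$ is a probe. The fixed part contributes zero to $\mathbb E_JD'_J(i)$, because the window is uniform.

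For the other part, each probe has coefficient in $[0,1/n]$. Also, (8) gives $p_b(i)-p_J(i)\le8\eta nZ_J(i)\le\epsilon Z_J(i)$. Hence $\mathbb E_JD'_J(i)\le\epsilon\,\mathbb E_JZ_J(i)$.

Set $X_J(i)=D'_J(i)-10\epsilon Z_J(i)$. Since $\epsilon\le1/20$,
$$\mathbb E_JX_J(i)\le-9\epsilon\,\mathbb E_JZ_J(i),\qquad|X_J(i)|\le2,\qquad X_J(i)^2\le3Z_J(i).$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives $\mathbb E_Je^{\epsilon X_J(i)}\le1$. By Ville's inequality, with probability at least $1-1/T$, all partial sums of $X_J(i^*)$ are at most $(\ln T)/\epsilon$.

By Lemma A.1(c), the score increment of $i\in\mathcal S$ is at most $X_J(i)$ whenever all batches of $J$ are calm. At most $C_1U$ other cells exist, and in each the total excess over $i\in\mathcal S$ is at most 2. Since $(\ln T)/\epsilon+2C_1U\le\theta$, the first claim follows. The same comparison shows that the scores in $\mathcal S$ have expected sum at most $2C_1U$.

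If the score of $i^*$ never exceeds $\theta$, no removal is blocked, and every score stays at most $\theta+1$. In any case, the scores outside $\mathcal S$ sum to at most $B$. Therefore
$$\mathbb E\sum_J\sum_iD_J(i)\le2(C_1+10)\epsilon B+2C_1U+K(\theta+1)+B/T=O(\epsilon B),$$
where we used $\epsilon B\ge K\Lambda^2/\epsilon$. Multiply by $\bar T/B$ and use $S=Bn$. ∎

**Lemma B.4 (Regret on the probes).** For every $K$,
$$\sum_tG_t(i^*)\le\frac{\bar T}S\,\mathbb E\sum_{b\text{ probe}}\langle p_b,g_b(\cdot)\rangle+O(\epsilon T).$$

*Proof.* Let $\hat g_b(i)=g_b\mathbf 1\{I_b=i\}/\tilde q_b(i)$ for $i\in\mathcal P$. Since $\eta\hat g_b\le1$, a probe increases the logarithm of the total weight by at most $\eta\langle p_b,\hat g_b\rangle+\eta^2\langle p_b,\hat g_b^2\rangle$. Removals only decrease it. Comparing the total weight with the weight of $i^*$ gives
$$\sum_{b\text{ probe},\ i^*\in\mathcal P}\hat g_b(i^*)\le\frac{\ln N}\eta+\sum_{b\text{ probe}}\big(\langle p_b,\hat g_b\rangle+\eta\langle p_b,\hat g_b^2\rangle\big).$$

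Given the past, $\hat g_b(i)$ has mean $g_b(i)$, and $\langle p_b,\hat g_b^2\rangle$ has mean at most $4N$ by Lemma B.1. Our parameters give $(\ln N)/\eta+4\eta NS=O(\epsilon S)$.

By Lemmas A.1(c) and B.3, the expected left side is at least
$$\mathbb E\sum_{b\text{ probe}}G_b(i^*)-C_1\epsilon S-C_1U-S/T.$$
The subtracted terms are $O(\epsilon S)$. Each time is probed with probability $S\tau/\bar T$, so the first term equals $(S/\bar T)\sum_tG_t(i^*)$. ∎

*Proof of Theorem 4.2.* If $K\ge1$, then $q_b=p_b$ on probes. The conditional mean of $g_b$ is therefore at least $\langle p_b,g_b(\cdot)\rangle-\epsilon$, and Lemmas B.3 and B.4 give (7).

If $K=0$, all batches are calm, and $G_t$ is a deterministic vector in $[0,1]^N$. Lemmas A.1(c) and B.2 give
$$\begin{aligned}\frac{\bar T}S\,\mathbb E\sum_{b\text{ probe}}\langle p_b,g_b(\cdot)\rangle&\le\sum_t\big\langle\mathbb E[p_{b(t)}\mid t\text{ is probed}],G_t\big\rangle+O(\epsilon T)\\&\le\sum_t\langle\mathbb E\,q_{b(t)},G_t\rangle+O(\epsilon T)\ \le\ \mathbb E\sum_b|b|g_b+O(\epsilon T).\end{aligned}$$
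Together with Lemma B.4, this proves (7). ∎

## Appendix C: Lower Bound Proof

Symbols introduced in this appendix are local to it. We fix an algorithm as in Theorem 4.3, put $R=\epsilon T/100$, and take $c_0$ sufficiently small. In particular, $T\ge1/c_0$ is large. All implied constants are absolute.

### C.1 The system

Write the state as $x=(\xi,y,y')\in\mathbb R^N\times\mathbb R\times\mathbb R$. Let $w\in\mathbb R^2$, and let $\pi_i\equiv e_i$ be the $i$th unit vector of $\mathbb R^N$.

Define $\phi$ by $\phi(0)=0$, $\phi(\beta(k))=\beta(k+1)$, $\phi=1$ on $[\sqrt2,\infty)$, and linear interpolation. Since $\beta$ is regular, $\phi$ is non-decreasing and 2-Lipschitz. Set
$$\psi_i(x)=\min\{\phi(\|\xi-e_i\|),\ (2\|\xi\|-1)_+\},\qquad y_i^+(x,w)=w^{(2)}+v_i(x,w),$$
$$f(x,e_i,w)=\Big((1+\psi_i(x))e_i,\ \ y_i^+,\ \ \sqrt{3-\min\{(y_i^+)^2,9/4\}}\Big).$$
Each $v_i$ will be $O(1)$-Lipschitz with values in $[0,1/2]$. Extend $f$ to all inputs by
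$$f(x,u,w)=\sum_i(1-2\|u-e_i\|)_+\,f(x,e_i,w),$$
and extend the costs specified below in the same way. The coefficients have disjoint supports, and the maps being combined are bounded and Lipschitz. Thus Assumption 2.1 holds with an absolute $C_0$.

Put $z_t=\psi_{i_t}(x_t)$. For admissible disturbances,
$$\|x_{t+1}\|=\sqrt{(1+z_t)^2+3}\in[2+z_t/2,\ 2+z_t].\tag{10}$$
Under a fixed controller, $z_{t+1}=\phi(z_t)$, so $z_t\le\beta(t)\le2\beta(t+1)$. Moreover, $z_t\equiv0$ if $\|x_0\|\le1/2$. Hence every controller is ISS with $\kappa=4$ and $\gamma w_{\max}=2$.

If $v_i\equiv0$, two trajectories of controller $i$ satisfy $\|x_{t+1}-\tilde x_{t+1}\|=|z_t-\tilde z_t|\le2\beta(t+1)$. Such a controller is therefore stabilizing.

A *run* is a maximal interval on which $i_t$ is constant. Let $k_t$ be the number of steps before $t$ in its run, and define
$$\Gamma=\sum_t\beta(k_t)=\sum_{\text{runs}}H(\text{length}),\qquad\Gamma'=\sum_tz_t.$$
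Let $\mathcal E$ be the supremum of $\mathbb E\sum_{t=1}^T\|x_t\|-2T$ over instances of the above form in $\mathcal C(N,K)$.

From $x_0=(-e_1,0,0)$, we have $z_t=\beta(k_t)\ge\beta(t)$, so (10) gives $\mathcal E\ge H(T)/2$. From now on we take $x_0=0$. Then $z_t=0$ in the first run and $z_t=\beta(k_t)$ afterwards. Thus $\Gamma\le\Gamma'+H(T)$, and every admissible instance satisfies
$$\mathbb E\Gamma'\le2\mathcal E,\qquad\mathbb E\Gamma\le4\mathcal E.\tag{11}$$

### C.2 The information bound

The multi-scale random walk has $W_0=0$ and $W_t=W_{\rho(t)}+\zeta_t$ for $1\le t\le T$. Here $\rho(t)$ is $t$ with its lowest nonzero binary digit set to zero. We take the $\zeta_t$ to be independent centered Gaussians of variance $(10L)^{-2}$.

Dekel et al. (2014, Lemma 2) prove two facts. Each $W_t$ is a sum of at most $\lfloor L\rfloor+1\le2L$ increments. Also, each $j$ satisfies $\rho(t)<j\le t$ for at most $\lfloor L\rfloor+1$ values of $t$.

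By the first fact and a Gaussian tail bound, $\mathcal G=\{\max_t|W_t|\le1/2\}$ has probability at least $1-2T^{-8}$. The instances in Lemmas C.2 and C.3 are admissible on $\mathcal G$. Outside it, we run the same formulas, extending the algorithm arbitrarily if necessary.

Suppose that the learner observes $Y_t=W_t-h_t$, where $h_0=0$ and $h_t\in[0,\Delta]$ is determined by earlier observations and the learner's random seed. Given these, $Y_t$ is Gaussian with mean $Y_{\rho(t)}+h_{\rho(t)}-h_t$. Let $P_0$ be the law under which $Y_t=W_t$, and write $\operatorname{var}(h)=\sum_t|h_t-h_{t-1}|$. The chain rule and the second fact bound the relative entropy of $P_0$ with respect to the shifted law by
$$50L^2\,\mathbb E_0\sum_t(h_t-h_{\rho(t)})^2\le100L^3\Delta\,\mathbb E_0\operatorname{var}(h).\tag{12}$$

Let $T_\chi$ denote the number of steps at which controller $\chi$ is used.

**Lemma C.1.** Let $\mathcal H$ be a set of at least two controllers. For $\chi\in\mathcal H$, let $h^\chi_0=0$, and let $h^\chi_{t+1}\in[0,\Delta]$ be a function of $i_0,\dots,i_t$. Suppose that under $P_\chi$, the observation at step $t$ is a function of $i_0,\dots,i_t$ and $W_{t+1}-h^\chi_{t+1}$, and that this function does not depend on $\chi$. Put $V=\Delta^{-1}\sum_\chi\operatorname{var}(h^\chi)$. If
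$$P_\chi(T_\chi>T/2,\ V\le v)\ge2/3\quad\text{for all }\chi\in\mathcal H,$$
then $v\ge|\mathcal H|/(1800L^3\Delta^2)$.

*Proof.* Freeze all the sequences $h^\chi$ just before the first step that would make the running value of $V$ exceed $v$. The original and modified processes agree until that step. The displayed events, still defined through the original $V$, therefore keep their probabilities.

For the modified laws, (12) gives $\sum_\chi\mathrm{KL}(P_0\|P_\chi)\le100L^3\Delta^2v$. The events are disjoint, so Pinsker's and Jensen's inequalities give
$$2/3\le1/2+\sqrt{50L^3\Delta^2v/|\mathcal H|}.$$
Rearranging proves the claim. ∎

### C.3 Waiting for the transient

**Lemma C.2.** For every $K$, we have $\min\{R,\mathcal E\}=\Omega\big(N\tau_\epsilon/(\epsilon L^3)\big)$.

*Proof.* Let $\Delta=\epsilon/2$, $w_t=0$ and $v_i\equiv0$. For $\chi\in\mathcal H=\{1,\dots,N\}$, take
$$c_t(x,e_i)=W_{t+1}+\psi_i(x)-\mathbf 1\{i=\chi\}(\Delta-\psi_i(x))_+.$$
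This is the setting of Lemma C.1 with $h^\chi_{t+1}=\mathbf 1\{i_t=\chi\}(\Delta-z_t)_+$. Used from time zero, controller $\chi$ pays $W_{t+1}-\Delta$. The realized regret against it is therefore at least $\Gamma'+\Delta(T-T_\chi)\ge0$.

Let $m=\min\{k:\beta(k)<\Delta\}\ge1$. Each run contributes at most 2 to $V$. A run other than the first contributes only if it is longer than $m$. Hence $V\le2+2\Gamma'/H(m)$.

Apply Markov's inequality on $\mathcal G$, using (11). With probability at least $2/3$, the realized regret is at most $10R$ and $\Gamma'\le20\mathcal E$. On this event, $T_\chi\ge4T/5$ and $\Gamma'\le20\min\{R,\mathcal E\}$. Lemma C.1 gives
$$2+\frac{40\min\{R,\mathcal E\}}{H(m)}\ge\frac N{450L^3\epsilon^2}.$$
The right side is at least 4 because $\epsilon\le c_0/L^2$.

Finally, $H(t)\le H(m)+\epsilon t/2$ for all $t$. Hence $\tau_\epsilon\le\lceil2H(m)/\epsilon\rceil$, which gives $H(m)\ge\epsilon\tau_\epsilon/3$ and proves the lemma. ∎

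### C.4 Slowly deteriorating impostors

**Lemma C.3.** If $K\ge1$, then $\mathcal E=\Omega\big(K\epsilon^{-2}H(\epsilon^2T/K)/L^3\big)$.

*Proof.* Let $\Delta=\epsilon/2$, $m=\epsilon^2T/K$, $\mathcal H=\{1,\dots,K+1\}$ and $w_t=(W_t,W_{t+1})$. Given $\chi\in\mathcal H$, set
$$v_i(x,w)=\min\big\{\Delta,\ \Delta/m+[\xi^{(i)}]_0^1\,[y-w^{(1)}]_0^\Delta\big\}\qquad\text{for }i\in\mathcal H\setminus\{\chi\},$$
and $v_i\equiv0$ otherwise. At most $K$ controllers are non-stabilizing, and $\chi\in\mathcal S$. Take
$$c_t(x,e_i)=y_i^+(x,w_t)+\Delta\mathbf 1\{i\notin\mathcal H\}.$$

Along a trajectory, $[\xi_t^{(i)}]_0^1$ indicates that $i$ was used at the previous step, and $y_t-W_t$ is the previous value of $v$. An impostor therefore has $v_{i_t}=\Delta\varphi_t$, where $\varphi_t=\min\{1,(k_t+1)/m\}$. With $h^\chi_{t+1}=\Delta\varphi_t\mathbf 1\{i_t=\chi\}$, we get
$$y_{t+1}=W_{t+1}-h^\chi_{t+1}+\Delta\varphi_t\mathbf 1\{i_t\in\mathcal H\}.$$
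Both the observed state and the observed cost thus fit Lemma C.1.

By concavity, $\min\{1,l/m\}\le H(l)/H(m)$ for every run length $l$. It follows that $V\le2\Gamma/H(m)$, and that at most $m\Gamma/H(m)$ steps have $\varphi_t<1$. The realized regret against $\chi$ is nonnegative and at least $\Delta(T-T_\chi-m\Gamma/H(m))$.

As before, with probability at least $2/3$, this regret is at most $10R$ and $\Gamma\le40\mathcal E$. If $\mathcal E\ge TH(m)/(200m)$, we are done, since $T/m=K/\epsilon^2$. Otherwise, $T_\chi\ge3T/5$ on this event, and Lemma C.1 gives
$$80\mathcal E/H(m)\ge(K+1)/(450L^3\epsilon^2).\qquad∎$$

The impostors can also be made destabilizing. Add $3[\|x\|-3]_0^1e_i$ to the first component of their transition maps. From $\|x_0\|\ge4$, the norm then stays at least 4, which violates ISS. The trajectories in the proof have norm below 3 and are unaffected.

### C.5 Switches at every scale

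**Lemma C.4.** For every $K$ and every $1\le s\le1/\epsilon$, we have $\mathcal E=\Omega\big(s\epsilon^{-1}H(\epsilon T/s^2)/L^3\big)$.

*Proof.* For $s\ge\sqrt{\epsilon T}$, the expression $s\epsilon^{-1}H(\epsilon T/s^2)$ equals $T/s$. We may therefore assume $s\le\sqrt{\epsilon T}$.

Put $m=\lfloor\epsilon T/s^2\rfloor\ge1$. Use $M=\lfloor T/m\rfloor$ blocks of length $m$, starting at times $t_b=(b-1)m$, with zero costs after the last block. Let $w_t=0$ and $v_i\equiv0$. All controllers are then stabilizing, and the states depend only on the actions. Controller 1 has *type* 1, and all others have type 2.

*Costs.* Let $\nu(v)=5Le^{-10L|v|}$ and $\nu_\epsilon(v)=\nu(v+\epsilon)$. Put $\delta=20L\epsilon$ and $\alpha=\max\{s\epsilon/4,5\delta\}\le1/4$. Both $\nu_\epsilon/\nu$ and its reciprocal are within $\delta$ of 1. Hence
$$\mu=\nu+(\nu_\epsilon-\nu)/\alpha$$
is a probability density with $|\mu/\nu-1|\le\delta/\alpha\le1/5$.

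In block $b$, type $j$ costs $W_b+V_b^j$. The pairs $(V_b^1,V_b^2)$ are independent across blocks and independent of $W$. Their law is as follows.

- With probability $1-\alpha$, the two coordinates equal a single draw from $\nu$.
- With probability $\alpha$, they are independent. Under $P_0$, both have density $\nu$. Under $P_\chi$, for $\chi\in\{1,2\}$, coordinate $\chi$ has density $\mu$ instead.

Under $P_\chi$, coordinate $\chi$ thus has marginal $\nu_\epsilon$, with mean $-\epsilon$. The other coordinate has marginal $\nu$. The instance is admissible on the event $\mathcal G'$ that all $|W_b|$ and $|V_b^j|$ are at most $1/2$. Under each of the three laws, $\mathcal G'$ fails with probability $O(T^{-6})$.

*Switches.* Let $Z$ count the blocks $b$ for which a run starts in $(t_b,t_b+m]$. Choose one such starting time for each counted block with $b<M$. The $m$ steps from that time contribute at least $H(m)$ to $\Gamma$, and each step is counted at most twice. Thus $2\Gamma\ge(Z-1)H(m)$.

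Since also $\Gamma\ge H(m)$, we have $Z+1\le4\Gamma/H(m)$. By (11) on $\mathcal G'$ and the bound $\Gamma\le T$ outside it, each of the three laws satisfies
$$\mathbb E[Z+1]\le\bar Z:=20\mathcal E/H(m).$$

*Information.* Fix $\chi$. Let $a_b$ be the type used first in block $b$, and put $D_b=V_b^{3-a_b}-V_b^{a_b}$. Let $h_b=\epsilon\mathbf 1\{a_b=\chi\}$ under $P_\chi$, with no shift under $P_0$.

Once $a_b$ is chosen, reveal $Y_b=W_b-h_b$ and $V_b'=V_b^{a_b}+h_b$. If the learner changes type within the block, also reveal $D_b$. These variables determine all its observations. Whether it changes type is determined by the past, its seed, $Y_b$ and $V_b'$.

By (12), the variables $Y_b$ contribute at most $100L^3\epsilon^2\bar Z$ to $\mathrm{KL}(P_0\|P_\chi)$. The variables $V_b'$ contribute nothing, since each has conditional density $\nu$ under both laws.

Given $V_b'=v$, the variable $D_b$ has an atom at zero and a continuous part. Under $P_0$, that part has density $x\mapsto\alpha\nu(v+x)$. Under $P_\chi$, its density is
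$$\alpha\mu(v+x)\quad\text{if }a_b\ne\chi,\qquad\qquad\alpha\frac{\mu(v-\epsilon)}{\nu(v)}\,\nu(v-\epsilon+x)\quad\text{if }a_b=\chi.$$
The ratio to the density under $P_0$ is a product of at most three factors, each within $\delta/\alpha$ of 1. It therefore lies in $[1/2,2]$ and within $4\delta/\alpha$ of 1.

In particular, the conditional probability of $D_b\ne0$ is at most $2\alpha\le1/2$, and the two atoms differ by at most $4\delta$. Bounding relative entropy by the chi-square divergence, each revealed $D_b$ contributes $O(\delta^2/\alpha)$. Altogether,
$$\mathrm{KL}(P_0\|P_\chi)=O(L^3\epsilon^2\bar Z/\alpha).$$
If this divergence exceeds $1/8$ for some $\chi$, then $\bar Z=\Omega(\alpha/(\epsilon^2L^3))=\Omega(s/(\epsilon L^3))$.

*Regret.* Otherwise, Pinsker's inequality bounds both total variation distances by $1/4$. Let $n_\chi=\#\{b:a_b\ne\chi\}$. Since $n_1+n_2=M$, some $\chi$ has $\mathbb E_\chi n_\chi\ge M/4$. The realized regret against controller $\chi$ is at least
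$$m\sum_b(V_b^{a_b}-V_b^\chi)-m\sum_b|D_b|\,\mathbf 1\{\text{the type changes within }b\}.$$
The type $a_b$ is independent of $(V_b^1,V_b^2)$, so the first term has mean at least $\epsilon mM/4\ge\epsilon T/8$. On $\mathcal G'$, we have $|D_b|\le\mathbf 1\{D_b\ne0\}$. The subtracted term, restricted to $\mathcal G'$, therefore has mean at most $2\alpha m\bar Z$.

Both the subtracted term and the absolute regret are at most $m\sum_b|D_b|$. By the Cauchy–Schwarz inequality, the complement of $\mathcal G'$ contributes $O(T^{-2})$ to their means. The regret guarantee now gives
$$\epsilon T/100+O(T^{-2})\ge\epsilon T/8-2\alpha m\bar Z.$$
Since $\epsilon T\ge1$ and $T$ is large, $\bar Z\ge\epsilon T/(20\alpha m)\ge s^2/(20\alpha)$. As $\alpha\le100Ls\epsilon$, this gives $\bar Z=\Omega(s/(\epsilon L))$.

In both cases, $\bar Z=\Omega(s/(\epsilon L^3))$. Concavity gives $H(m)\ge H(\epsilon T/s^2)/2$, and the lemma follows. ∎

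*Proof of Theorem 4.3.* The bound on $R$ in Lemma C.2 is part 1. Its bound on $\mathcal E$ gives the first term of $\Phi_K$. Lemma C.3 gives the second term when $K\ge1$, and Lemma C.4 gives it when $K=0$. Hence $\mathcal E=\Omega(\Phi_K(\epsilon)/L^3)$, and an instance attaining at least half of this supremum proves part 2. ∎
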